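# Masked edges: A complete criterion for interventions and counterfactuals under a continuous hidden confounder

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, for every causal graph, which interventional and counterfactual queries can be identified from proxies of a hidden confounder. The confounder may be continuous and of unknown dimension, and no bridge function is assumed. Almodóvar et al. (2025) give sufficient conditions for interventional queries and claim that they also identify counterfactuals. We disprove this claim, and repair it for proxies whose rare values localize the confounder. Under a topologically generic condition of this kind on the true model, and completeness alone on the fitted one, we then prove necessary and sufficient graphical criteria for both types of query. The criteria can be checked in polynomial time and accept strictly more interventional queries than the earlier graphical conditions.

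## 1 Proxies, counterfactuals and hidden confounding

A causal generative model is fitted once to observational data and then used to answer many causal questions. With a hidden confounder, two models can fit equally well and answer differently, so the user needs to know which answers to trust.

The main theorem behind DeCaFlow [2] addresses this in two parts. First, two models with the same graph and observational law agree on $p(y\mid \mathrm{do}(t))$ if there are two suitable proxies and a set of blocking variables. Second, they are then claimed to agree on the corresponding counterfactual given the whole factual observation. The conditions are only sufficient, and we show that the second part is false as stated (Proposition 4).

We replace both parts by characterizations. From the graph we compute a set of *masked* edges. *An interventional query is identifiable exactly when no masked edge starts a causal path from the treatment to the outcome* (Theorem 2). A second, stricter criterion characterizes counterfactuals (Theorem 6).

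The counterexample shows that some new hypothesis is unavoidable. Ours is that rare observations can localize the confounder. It is imposed only on the true model, and it replaces the bridge and integrability conditions.

### 1.1 Related works

**Proximal identification.** Miao et al. [15] identify effects from two proxies through a bridge function, and [2, 22] build on their result. The proximal ID algorithm [20] and its extension by Schott [18] apply the idea to general graphs. Unlike the classical ID algorithm [19], they give sufficient conditions only, and [18] notes the lack of a completeness theorem.

**Recovering the confounder.** Spectral methods aim to recover the latent law from three conditionally independent views [7, 11, 12, 14]. For finite confounders, Allman et al. [1] classify small binary networks and Gordon et al. [9] treat large sparse ones. Both [1] and [7] observe that latent labels may change between strata of an observed variable. We determine exactly when this obstructs a query.

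Our localization condition is a continuous form of separability in nonnegative matrix factorization [4, 8], and is related to identification at infinity [6]. Bodik and Thams [5] use extreme proxy values to obtain sufficient graphical conditions for causal effects.

**Counterfactuals.** Bijective models identify counterfactuals without confounding, and in some backdoor and instrumental settings [13, 16]. Rotating a multidimensional noise can destroy identifiability [17]. Our converse applies such rotations to the confounder.

## 2 Confounded models and their queries

Let $G$ be a DAG on a set $V$ of real observed variables, and let $C\subseteq V$ be the nonempty set of children of the hidden confounder. Write $\mathrm{pa}(j)$ for the observed parents of $j$, and $\mathrm{fa}(j)=\mathrm{pa}(j)\cup\{j\}$. As in the formal results of [2], all hidden confounding is collected in one variable $z$.

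**Definition (model).** A *model* $M$ consists of a compact metric space $\mathcal Z$, a prior $\nu$ of full support, and positive continuous conditional densities $f_j(x,z)=f_j(x_j\mid x_{\mathrm{pa}(j)},z)$. For $j\notin C$, $f_j$ does not depend on $z$. Each variable is its conditional quantile function applied to an independent uniform noise.

Thus the generators are bijective given $z$, as in a causal normalizing flow. Different models may have different spaces $\mathcal Z$.

**Definition (queries).** Let $T,Y\subseteq V$ be disjoint. The *interventional query* is the law of $X_Y$ under $\mathrm{do}(X_T=\alpha)$. The *counterfactual query* is the same law given the factual observation $X=x$.

Let $R$ be the set of vertices that reach $Y$ by a directed path avoiding $T$, including $Y$ itself. Let $E\subseteq R$ consist of the descendants of $T$ in $R$. To compute the counterfactual, one draws $z$ from its posterior, recovers the noises, and regenerates the variables in $E$.

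## 3 Informative proxies and masked edges

### 3.1 Informative models

Fix a topological order of $G$, and number $C=\{1,\dots,m\}$ accordingly. Put
$$A_i=\bigcup_{j=1}^i\mathrm{fa}(j),\qquad N_i=A_{i-1}\setminus \mathrm{pa}(i),$$
and call $i$ *full* if $N_i=\emptyset$.

Let $q_i(x)$ be the measure $\prod_{j=1}^i f_j(x,\cdot)\,\nu$, let $Q_i(x)$ be its mass, and let $\mu_i(x)=q_i(x)/Q_i(x)$ be the posterior. For $l>i$, let $\mu_{i,l}(x)$ be the law of $(Z,X_{i+1},\dots,X_l)$ obtained by drawing $Z\sim\mu_i(x)$ and running mechanisms $i+1,\dots,l$, with all other coordinates fixed by $x$. The point $x^{a\leftarrow v}$ is $x$ with coordinate $a$ set to $v$.

**Assumptions.** A model is *complete* if, for all $i$, $a\in A_i$ and $x$, the functions $\prod_{j=1}^i f_j(x^{a\leftarrow v},\cdot)$, $v\in\mathbb R$, span a dense subspace of $\mathcal C(\mathcal Z)$. This is the usual notion, tested against signed measures rather than square-integrable functions.

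A complete model is *informative* if the following hold for all $i<l$ (all $i$ in I1), all $x,x'$ and all $z$.

- **(I1) Localization.** For $a\in A_i$, there are values $v_k$ such that $\mu_i(x^{a\leftarrow v_k})\to\delta_z$ weakly and $\|\mu_i(x^{a\leftarrow v_k})-\mu_i(x'^{\,a\leftarrow v_k})\|_{TV}\to0$.
- **(I2) Large support.** Suppose also that $i+1,\dots,l$ are full and that $x,x'$ differ on $\mathrm{pa}(i+1)\setminus\{a\}$. Then the $v_k$ can be chosen so that, in addition, $\mu_{i,l}(x^{a\leftarrow v_k})\to\delta_{(z,x_{i+1},\dots,x_l)}$, and likewise for $x'$.
- **(I3) Instrument relevance.** Suppose that $i+1,\dots,l$ are full and $a\in\mathrm{pa}(i+1)\setminus A_i$. Then a bounded continuous function whose mean under $\mu_{i,l}(x^{a\leftarrow v})$ is constant in $v$ depends only on $z$.

The last two conditions are used in only one case of the proof, which does not arise in the two-proxy graph. Like completeness [3], the conditions are generic.

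**Proposition 1.** *Fix $G$, $C$, $\mathcal Z$ and $\nu$. The informative models contain a dense $G_\delta$ subset of all models, for locally uniform convergence of the densities.*

### 3.2 Blocks, heads and masked edges

Call $K\subseteq C$ a *cut* if $\mathrm{fa}(i)\subseteq\mathrm{pa}(j)$ for all $i\in K$ and $j\in C\setminus K$. Cuts are initial segments of every topological order. The differences of consecutive cuts are the *blocks*.

For a block $B=\{s,\dots,e\}$, let $P=\bigcap_{j\in B}\mathrm{pa}(j)$ be its set of *common parents*. It contains $A_{s-1}$. Call $h\in B$ a *hub* if
$$\mathrm{pa}(j)=P\cup\{s,\dots,j-1\}\quad(s\le j\le h),\qquad h\in\mathrm{pa}(j)\quad(h<j\le e).$$
The *head* of $B$ is $H=\{s,\dots,h\}$, where $h$ is the last hub. If there is no hub, set $H=\emptyset$ and $h=s-1$. None of these sets depends on the chosen order.

**Definition (masked edge).** An edge $i\to j$ with $i,j\in C$ is *masked* if $i$ and $j$ lie in different blocks, or if $i$ lies in the head of its block.

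Intuitively, a model can relabel the confounder inside a block, as a function of the common parents and the hubs, without changing the data. We show that this is the only ambiguity that matters.

## 4 Identification of causal queries

Call a query *identifiable* if any informative model $M$ and any complete model $\tilde M$ with the same observational law agree on it, for all $\alpha$ and all factual values. One may think of $M$ as the truth and $\tilde M$ as the fit.

### 4.1 Interventional queries

**Theorem 2.** *The interventional query is identifiable if and only if no masked edge goes from $T$ to $R$. If there is such an edge, two informative models with a circle-valued confounder have the same observational law and disagree on the query.*

The criterion accepts every query that meets the graphical requirements of the main interventional proposition of [2].

**Proposition 3.** *Let $t,y\in C$, and let $b\subseteq V\setminus\{t,y\}$ contain no descendant of $t$. Suppose that two further variables $w,n$ satisfy the d-separations $w\perp\{t,n\}\mid b,z$ and $y\perp n\mid t,b,z$. Suppose also that $z$ is d-connected to $w$ given $b$, and to $n$ given $t,b$, as completeness requires. Then $p(y\mid\mathrm{do}(t))$ satisfies the criterion of Theorem 2.*

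Do-calculus is valid in every model. Hence any query that it reduces to observational ones and to those of Proposition 3 also satisfies the criterion.

### 4.2 Counterfactual queries

We start with the two-proxy graph $n\to t\to y\leftarrow w$, with all four variables confounded. This is the graph on which [2] illustrates its counterfactual result.

**Proposition 4.** *On this graph there are two smooth bijective SCMs with Gaussian confounders, the same observational law and different counterfactuals. Both satisfy every hypothesis of the interventional proposition of [2], and they share a bridge function.*

The argument in [2] assumes that completeness survives conditioning on the factual observation. Given that observation, however, the counterfactual copies of $n$ and $w$ are constants. Its formal statement also lists integrability conditions on densities given $z$ and the factual observation. Such densities do not exist, because every variable is then deterministic.

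Localization repairs the claim, and here it is needed only for the two proxies.

**Proposition 5.** *Let $V$ be topologically ordered as $(b,n,w,t,y)$, where $b$ is any set of covariates and $n,w,t,y\in C$. Assume that the edges $n\to w$, $w\to t$ and $n\to y$ are absent. Let $M,\tilde M$ have the same observational law. Suppose that, for all values of $b$ and $t$:*

1. *in both models, $\{f_n(v\mid b,\cdot)\}_v$ and $\{f_w(v\mid b,\cdot)\}_v$ have dense span;*
2. *in $M$, $\{f_n(v\mid b,\cdot)f_t(t\mid v,b,\cdot)\}_v$ has dense span;*
3. *in $M$, every point mass is a weak limit of posteriors given $(b,n)$ as $n$ varies, and of posteriors given $(b,w)$ as $w$ varies.*

*Then the models agree on the interventional and counterfactual queries of $t$ on $y$.*

The proxies may be vectors here. For example, for $\mathcal Z\subset\mathbb R^d$, conditions 1 and 3 hold for a measurement with recorded precision, $(S,\,z+e^{S}\varepsilon)$, where $S$ and $\varepsilon$ are independent standard Gaussians.

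For arbitrary graphs the answer is as follows.

**Theorem 6.** *Let $P$ and $H$ belong to the last block. The counterfactual query is identifiable if and only if*
$$E\cap C=\emptyset\qquad\text{or}\qquad (T\cup E)\cap(P\cup H)=\emptyset .$$
*Otherwise, two informative models with a circle-valued confounder have the same observational law and disagree on the query.*

**Remarks.** Finding cuts and hubs only requires comparing parent sets, so both criteria take polynomial time. If $C$ is one block with $P=H=\emptyset$, the proof recovers the entire model up to a homeomorphism of $\mathcal Z$.

## 5 Worked examples

The table applies both theorems to the effect of $t$ on $y$. Variables are confounded unless noted otherwise.

| Observed graph | Structure | Interventional | Counterfactual |
|---|---|---|---|
| $n\to t\to y\leftarrow w$ | one block, $P=H=\emptyset$ | yes | yes |
| $t\to y$, with $w$ isolated | one block, $P=H=\emptyset$ | yes | yes |
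| $a\to t\to y$, $a$ unconfounded | one block, $P=H=\emptyset$ | yes | yes |
| $n\to t\to y$ | one block, $H=\{n,t\}$ | no | no |
| $t\to y\leftarrow w$ | blocks $\{t,w\},\{y\}$ | no | no |
| first graph, plus a child $r$ of all four variables | blocks $\{n,t,w,y\},\{r\}$ | yes | no |

Rows two and three lie outside the graphical conditions of [2]. The last row satisfies them. So even for informative models, two valid proxies need not identify the counterfactual.

## 6 Concluding remarks

For informative models, we have characterized both types of query considered by DeCaFlow, on every graph and for confounders of unknown dimension.

**Limitations.** Our hypotheses and those of bridge methods are not nested. We need no bridge, but a proxy with Gaussian noise of fixed variance need not localize the confounder. Outside Proposition 5, the conditions concern all children of the confounder and their parents. Proposition 1 is a topological statement about tail behaviour and gives no sample-size guarantee. The space $\mathcal Z$ is compact, and more may be identifiable if it is known to be finite or an interval.

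**Future work.** It remains to obtain error bounds under approximate localization, and to exploit independence among several confounders with overlapping children.

# Appendix

## A Causal identifiability

Let $M$ and $\tilde M$ have the same observational law. The density of an initial segment of $V$ is some $Q_i$ times the unconfounded mechanisms in that segment. Taking successive ratios, as in [21], gives
$$\tilde Q_i=Q_i\quad(0\le i\le m),\qquad \tilde f_j=f_j\quad(j\notin C).\tag{1}$$

### A.1 Model identifiability

**Lemma A.1 (two views).** *Let $\lambda,\tilde\lambda$ be finite measures of full support on $\mathcal Z,\tilde{\mathcal Z}$. Let $(r_v),(s_w)$ on $\mathcal Z$ and $(\tilde r_v),(\tilde s_w)$ on $\tilde{\mathcal Z}$ be families of positive continuous functions, each with dense span. Assume that $\int r_vs_w\,d\lambda$, $\int r_v\,d\lambda$ and $\int s_w\,d\lambda$ equal their tilde versions. Assume also that every point mass on $\mathcal Z$ is a weak limit of normalized measures $r_v\lambda$, and of normalized measures $s_w\lambda$.*

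*Then there is a homeomorphism $g:\mathcal Z\to\tilde{\mathcal Z}$ with $\tilde\lambda=g_*\lambda$, $\tilde r_v\circ g=r_v$ and $\tilde s_w\circ g=s_w$.*

*Proof.* Fix $z$, and choose $v_k$ so that the normalized $r_{v_k}\lambda$ tend to $\delta_z$. By compactness, a subsequence of the normalized $\tilde r_{v_k}\tilde\lambda$ tends to a probability measure $\Gamma_z$. The equalities of integrals give
$$s_w(z)=\int\tilde s_w\,d\Gamma_z\quad\text{for all }w .$$
Since the $\tilde s_w$ have dense span, $\Gamma_z$ is unique and weakly continuous in $z$. Symmetrically, $r_v(z)=\int \tilde r_v\,d\Gamma'_z$ for a weakly continuous family of probability measures $\Gamma'_z$.

Consider the measure $\int\Gamma'_z\otimes\Gamma_z\,\lambda(dz)$ on $\tilde{\mathcal Z}^2$. It integrates $\tilde r_v\otimes\tilde s_w$ to $\int r_vs_w\,d\lambda=\int\tilde r_v\tilde s_w\,d\tilde\lambda$. These products have dense span, so this measure is the copy of $\tilde\lambda$ on the diagonal.

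A product probability measure carried by the diagonal is a point mass. Hence $\Gamma_z=\Gamma'_z=\delta_{g(z)}$ for almost every $z$, and by continuity for every $z$. This defines a continuous $g$ with the three stated properties.

The map $g$ is injective because the $s_w$ separate points. It is onto because its image is compact and $\tilde\lambda$ has full support. ∎

For the rest of this subsection, $M$ is informative and $\tilde M$ is complete. A *relabeling* is a family of homeomorphisms $g_x:\mathcal Z\to\tilde{\mathcal Z}$, jointly continuous in $(x,z)$. We say that it

- *ignores* $a$ if it does not depend on $x_a$;
- *fits level* $i$ if $\tilde q_i(x)=(g_x)_*q_i(x)$ for all $x$;
- *matches* $j$ if $\tilde f_j(x,g_xz)=f_j(x,z)$ for all $x,z$.

**Lemma A.2.** *If $N_i\ne\emptyset$, some relabeling $g^i$ depends only on $x_{\mathrm{pa}(i)}$, matches $i$, and fits levels $i-1$ and $i$.*

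*Proof.* Fix $x$ and $a\in N_i$. Take $\lambda=q_{i-1}(x)$, let $r_v$ be the density of $q_{i-1}(x^{a\leftarrow v})$ with respect to $\lambda$, and let $s_w=f_i(x^{i\leftarrow w},\cdot)$. Define the tilde objects in the same way.

Since $a\notin\mathrm{pa}(i)$, the three integrals in Lemma A.1 are values of $Q_i$ or $Q_{i-1}$, so they agree by (1). Completeness and (I1) supply the other hypotheses.

The resulting $g_x(z)$ is the only point at which every $\tilde s_w$ equals $s_w(z)$. It therefore depends only on $(x_{\mathrm{pa}(i)},z)$ and has a closed graph. As $\tilde{\mathcal Z}$ is compact, it is jointly continuous. ∎

**Lemma A.3.** *If $g$ and $g'$ fit level $i$ and each ignores some variable in $A_i$, then $g=g'$. In particular, such a relabeling ignores every variable outside $A_i$.*

*Proof.* Say $g$ ignores $a$ and $g'$ ignores $b$. We first show that $g$ ignores $b$, for which we may assume $a\ne b$.

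Let $x,x'$ differ only in $b$, fix $z$, and take $v_k$ from (I1). The posteriors $\tilde\mu_i(x^{a\leftarrow v_k})$ and $\tilde\mu_i(x'^{\,a\leftarrow v_k})$ are the images of the corresponding $\mu_i$ under one and the same map from $g'$. Their total variation distance therefore tends to zero. Computed through $g$, their weak limits are the point masses at $g_xz$ and $g_{x'}z$. So $g_x=g_{x'}$.

Now apply (I1) to $b$. One sequence of posteriors of $\tilde M$ converges to the point mass at $g_xz$ and to that at $g'_xz$. Hence $g=g'$.

For the last claim, compare $g$ with the relabeling obtained by freezing its coordinates outside $A_i$. ∎

**Proposition A.4.** *For each block $B=\{s,\dots,e\}$ with $e>s$, some relabeling depends only on $x_{P\cup H}$, fits level $h$, and matches every $j\in B\setminus H$.*

*Proof.* For $s\le i<e$, let
$$D_i=\{a\in A_i:\ a\notin \mathrm{pa}(j)\text{ for some } i<j\le e\}.$$
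This set is nonempty because $\{1,\dots,i\}$ is not a cut. In particular $N_e=D_{e-1}\neq\emptyset$, so $e$ is not a hub and $h<e$.

Put $g=g^e$. For $i=e-1$, it satisfies

$(\ast_i)$: $g$ fits level $i$, ignores $D_i$, and matches $i+1,\dots,e$.

Suppose $(\ast_i)$ holds with $h<i<e$. We claim that $g$ ignores $i$ and $N_i$.

If $N_i\ne\emptyset$, Lemma A.3 gives $g=g^i$, which proves the claim. If $N_i=\emptyset$ and $i\in D_i$, there is nothing to prove. So assume that $i$ is full and is a parent of all later vertices of $B$. There are two cases.

*Case 1: some $j$ with $s<j\le i$ has $\mathrm{pa}(j)\ne A_{j-1}$.* Take the last such $j$. Put $u=j$ if $N_j\neq\emptyset$, and $u=j-1$ otherwise. Then $s\le u<i$, and $u+1,\dots,i$ are full.

Choose $a\in D_u$. Fullness gives $a\in D_i$, so $g$ ignores $a$. Next choose $b\in\mathrm{pa}(u+1)\setminus\{a\}$ as follows:

- if $u=j$, take $b\in N_u\cup\{u\}$, a set with at least two elements;
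- if $u=j-1$, take $b\in\mathrm{pa}(j)\setminus A_u$.

Let $x,x'$ differ in $b$ and agree outside $\{b,u+1,\dots,i\}$. Fix $z$ and take $v_k$ from (I2). Integrating $\tilde q_i=g_*q_i$ over $x_{u+1},\dots,x_i$ shows that $\tilde\mu_u$ is the law of $g$ under $\mu_{u,i}$. Hence $\tilde\mu_u(x^{a\leftarrow v_k})$ tends to the point mass at $g_xz$, and similarly for $x'$.

These two sequences merge in total variation. If $u=j$, they are images of merging sequences under the same maps from $g^u$. If $u=j-1$, they are equal, because $x$ and $x'$ agree on $A_u$. Thus $g_x=g_{x'}$.

Two points differing only in $i$ can both be compared with a third point having a different $b$-coordinate. So $g$ ignores $i$.

*Case 2: there is no such $j$.* Then $\mathrm{pa}(j)=\mathrm{pa}(s)\cup\{s,\dots,j-1\}$ for $s\le j\le i$. Since $i$ is not a hub, there is $a\in\mathrm{pa}(s)\setminus P$. This $a$ lies in $D_i$ but not in $A_{s-1}$.

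The law of $g$ under $\mu_{s-1,i}$ is $\tilde\mu_{s-1}$, which does not depend on $x_a$. Apply (I3) to $\phi\circ g$ for each $\phi\in\mathcal C(\tilde{\mathcal Z})$. It follows that $g$ ignores $i$, which completes the proof of the claim.

We may now integrate $\tilde q_i=g_*q_i$ over $x_i$, so $g$ fits level $i-1$. Comparing the two levels shows that $g$ matches $i$, by injectivity, continuity and full support. For $i>s$ we have $D_{i-1}=(D_i\cap A_{i-1})\cup N_i$, so $(\ast_{i-1})$ holds. By induction, $g$ fits level $h$ and matches $h+1,\dots,e$.

If $H\ne\emptyset$, Lemma A.3 shows that $g$ depends only on $A_h=P\cup H$. If $H=\emptyset$, it depends only on $A_s\setminus D_s\subseteq P\cup\{s\}$, and the last step showed that it ignores $s$. ∎

### A.2 Query identifiability

**Proof of sufficiency in Theorem 2.** Put $S=R\cap C$. By the truncated factorization and (1), it suffices to show that
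$$Q[S]=\int\prod_{j\in S}f_j\,d\nu$$
is the same in both models. We may assume $S\neq\emptyset$.

Every parent of a vertex of $R$ lies in $T\cup R$. By hypothesis, then, every masked edge into $S$ starts in $S$. Let $v$ be the last vertex of $S$, and let $B$ be its block. Then $S$ contains all earlier blocks.

If $v\in H$, then $S=\{1,\dots,v\}$ and $Q[S]=Q_v$, so (1) applies.

If $v\notin H$, then $H\subseteq S$. Indeed, if $H$ is nonempty, the masked edge $h\to v$ gives $h\in S$, and the masked edges into $h$ give the rest. Hence
$$Q[S]=\int\prod_{j\in S,\ j>h}f_j\,dq_h .$$
This integral is unchanged by the relabeling of Proposition A.4. ∎

**Proof of Proposition 3.** An open path from $r\in\{w,n\}$ to $z$ ends with an edge $c_r\leftarrow z$. Let $p_r=c_r$, unless $c_r$ is a collider, in which case let $p_r$ be the preceding vertex. Then $p_r\in\mathrm{fa}(c_r)$ is not conditioned on, and the path from $r$ to $p_r$ stays open when continued along an edge out of $p_r$. We use the standard fact that an open walk yields an open path.

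If $c_r$ is a proper descendant of $t$, the path is directed from $c_r$ to $r$, since no such descendant is conditioned on. As $w\perp t\mid b,z$, it follows that $c_w$ is neither $t$ nor a descendant of $t$.

Suppose that $t\to v$ is masked, with $v\in R$. If $t$ lies in a head, all later vertices of $C$ descend from $t$. Then $c_w<t$, so $p_w\in\mathrm{pa}(t)$. This connects $w$ to $t$, a contradiction.

Otherwise, let $K$ be the union of the blocks before that of $v$. Then $t\in K$, and so $c_w\in K$.

- If $c_n\in K$, then $p_n\to v\to\dots\to y$ connects $n$ to $y$ given $t,b,z$.
- If $c_n\notin K$, then $p_w\to c_n\to\dots\to n$ connects $w$ to $n$ given $b,z$.

Both contradict the hypotheses. ∎

### A.3 Counterfactual query identifiability

**Proof of sufficiency in Theorem 6.** If $E\cap C=\emptyset$, the counterfactual is a deterministic function of $x$, $\alpha$ and the unconfounded mechanisms, so (1) suffices.

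Otherwise, $T\cup E$ avoids $P\cup H$ for the last block $B$. Since $P$ contains all earlier blocks, $\emptyset\ne E\cap C\subseteq B\setminus H$. A singleton block is its own head, so $|B|\ge2$ and Proposition A.4 applies.

The map $g_x$ carries $\mu_m(x)$ to $\tilde\mu_m(x)$, and it does not change when coordinates in $T\cup E$ change. Thus each $j\in E$ has the same conditional distribution function at $z$ in $M$ as at $g_xz$ in $\tilde M$, for both factual and counterfactual parent values. By induction along $E$, the regenerated values coincide. ∎

**Proof of Proposition 5.** Fix the value of $b$. Apply Lemma A.1 with $\lambda$ the posterior given $b$, $r=f_n$ and $s=f_w$. We obtain $g$ matching the posterior and both proxy mechanisms.

Equality of the laws of $(n,w,t)$ given $b$ yields
$$\int f_nf_w\,(f_t-\tilde f_t\circ g)\,d\lambda=0 .$$
Only $f_w$ depends on $w$, so condition 1 gives $\tilde f_t\circ g=f_t$. Next,
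$$\int f_nf_tf_w\,(f_y-\tilde f_y\circ g)\,d\lambda=0 .$$
Varying $n$ and using condition 2 gives $\tilde f_y\circ g=f_y$.

Given $b$, the two models therefore coincide up to $g$. Intervening on $t$ does not change $b$, so both queries agree. ∎

## B Non-identifiability

### B.1 Proof of Proposition 4

All noises below are independent standard Gaussians. Write $\sigma=\sin t$, and define:

| | First SCM | Second SCM |
|---|---|---|
| confounder | $z\sim\mathcal N(0,1)$ | $\tilde z\sim\mathcal N(0,2)$ |
| $n$ | $z+u_n$ | $\tilde z/2+\sqrt{3/2}\,u_n$ |
| $t$ | $z-n+u_t$ | $(\tilde z-2n)/3+\sqrt{4/3}\,u_t$ |
| $w$ | $z+\sqrt2\,u_w$ | $\tilde z+u_w$ |
| $y$ | $w+\sigma(z+w)/2+\sqrt{4+\sigma^2/2}\,u_y$ | $w+\sigma\tilde z+2u_y$ |

Generate $(z,n,t)$ from the first column, add a standard Gaussian to $z$ to obtain $\tilde z$, and generate $(w,y)$ from the second column. In this joint law,
$$\tilde z\mid z,w\sim\mathcal N\big(\tfrac{z+w}2,\tfrac12\big),\qquad z\mid\tilde z\sim\mathcal N\big(\tfrac{\tilde z}2,\tfrac12\big),\qquad z\mid \tilde z,n\sim\mathcal N\big(\tfrac{\tilde z+n}3,\tfrac13\big).$$
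Integrating out $\tilde z$ gives the first SCM, and integrating out $z$ gives the second. So the observational laws agree.

Given $(n,t)$, both confounders are Gaussian with mean $(2n+t)/3$. Given $w$, they are Gaussian with means $w/3$ and $2w/3$. These are complete location families.

The two regularity conditions of [2] hold because the confounder and $w$ form a nondegenerate Gaussian pair, and the outcome density is bounded. In both SCMs, the density of $\mathcal N\big((1+\sigma)w,\,5-(1+\sigma)^2\big)$ at $y$ is a bridge: its mean over $w$ given the confounder is the density of $y$ given $t$ and the confounder.

Take the factual point $n=t=w=0$, $y=1$, and set $t$ to $\pi/2$. In both SCMs, $u_y=1/2$ and the confounder has posterior mean zero. The counterfactual means of $y$ are $3/(2\sqrt2)$ and $1$. By continuity, they also differ at nearby factual points. ∎

### B.2 Informative models are generic

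Let $\rho$ be the standard Gaussian density and put $\ell_j=\log(f_j/\rho(x_j))$. Fix $\mathcal Z$ and $\nu$, and give the set $\mathbb M$ of models the topology of locally uniform convergence of the $\ell_j$, equivalently of the $f_j$.

The space $\mathbb M$ is Polish, because normalization is a $G_\delta$ condition. Indeed, $\int f_j\,dx_j\le1$ is closed by Fatou's lemma. Given this, Dini's theorem makes equality equivalent to countably many open conditions: for each $k$ there is $L$ with $\int_{-L}^Lf_j\,dx_j>1-1/k$ for all $z$ and $|x_{\mathrm{pa}(j)}|\le k$.

Call a model *tame* if all $\ell_j$ are bounded, and call a convergent sequence *tame* if it has a common bound. Truncating the $\ell_j$ and renormalizing shows that tame models are dense.

A *target* for $a\in V$ is a family of bounded continuous functions $\phi_j$, one for each $j$ with $a\in\mathrm{fa}(j)$. Each $\phi_j$ has the arguments of $\ell_j$ other than $x_a$, and $\int\rho e^{\phi_j}dx_j=1$ when $j\ne a$.

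Let $O(a,\phi,k)$ be the open set of models for which some $v$ satisfies
$$|\ell_j(x^{a\leftarrow v},z)-\phi_j(x,z)|<1/k\quad\text{for all such }j,\text{ all }z\text{ and all }|x|\le k .$$
Call a model *universal* if it lies in all these sets. By separability, countably many of them suffice. The next argument follows the usual Baire proof of universality [10].

**Lemma B.1.** *Every tame model is a tame limit of models in $O(a,\phi,k)$.*

*Proof.* Let $\chi_L(x_a)\in[0,1]$ be continuous, supported in $[L-1,L+1]$, and equal to one at $L$. Replace each relevant $f_j$ by $(1-\chi_L)f_j+\chi_L\rho e^{\phi_j}$. Only $f_a$ needs renormalizing, by a factor that tends uniformly to one. Take $v=L$ and let $L\to\infty$. ∎

**Proof of Proposition 1.** By Baire's theorem, universal models form a dense $G_\delta$. We show that they are informative.

By Scheffé's lemma, the laws $\mu_i$ and $\mu_{i,l}$ computed from any target are total variation limits of those at $x^{a\leftarrow v}$, simultaneously for $x$ and $x'$. It therefore suffices to exhibit suitable targets.

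Let $a\in A_i$ and choose $j\le i$ in $C$ with $a\in\mathrm{fa}(j)$. Given $\psi\in\mathcal C(\mathcal Z)$, there is a target with $\phi_j(x,\cdot)=\phi_j(x',\cdot)=\psi$ and all other components zero. For $j=a$ this is immediate. For $j\ne a$, impose the value near $x_j$ and $x'_j$ with narrow bumps, and restore normalization outside them.

The closed span in the definition of completeness thus contains $e^\psi$ times a fixed positive function, for every $\psi$. So the model is complete.

Next take $\psi=-k\,\mathrm{dist}(\cdot,z)$. The normalized measures $e^\psi\nu$ tend to $\delta_z$. Multiplying them by a fixed positive continuous function and renormalizing changes them by $o(1)$ in total variation. This gives (I1).

For (I2), let $x,x'$ differ at $b\in\mathrm{pa}(i+1)\setminus\{a\}$. By fullness, $a$ and $b$ are parents of each of $i+1,\dots,l$. For these vertices, choose target densities whose only parent argument is coordinate $b$. Make them concentrate at the coordinates of $x$ when it equals $x_b$, and at those of $x'$ when it equals $x'_b$.

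For (I3), suppose $\psi$ has constant mean in $v$. It then has that mean under every target. Fix $c,c'\in\mathbb R^{l-i}$ and an open set $U\subseteq\mathcal Z$. Mixtures of narrow densities, with continuous weights tending to $1_U$, approximate the rule that outputs $c$ on $U$ and $c'$ elsewhere. Comparison with $U=\emptyset$ gives
$$\int_U\big(\psi(z,c)-\psi(z,c')\big)\,d\mu_i=0 .$$
As $U$ is arbitrary, $\psi(z,c)=\psi(z,c')$ for all $z$. ∎

### B.3 Relabelings that preserve the data

From now on $\mathcal Z=\mathbb R/2\pi\mathbb Z$, with uniform probability measure $dz$ as prior.

A *block form* $\beta$ consists of mechanisms $f_j$ and, for each block, its own positive continuous prior density $\nu_B(z\mid x_P)$. Tameness now also includes a bound on $|\log\nu_B|$. We use two operations.

**Assembly.** Build a model $\Psi\beta$ one block at a time. Let $\tau_B(x_P,\cdot)$ be the increasing circle homeomorphism that fixes $0$ and carries the posterior $\mu_{s-1}(x)$ built so far to $\nu_B(\cdot\mid x_P)$. Give $j\in B$ the mechanism $f_j(x,\tau_B(x_P,z))$.

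This respects $G$, because $A_{s-1}\subseteq P\subseteq\mathrm{pa}(j)$. A change of variables gives
$$Q_m=\prod_B\int\nu_B\prod_{j\in B}f_j\,dz .\tag{2}$$
For fixed block priors, assembly is invertible, since the assembled model determines the $\tau_B$. Assembly and its inverse preserve tame convergence. Indeed, the $\tau_B$ are built from distribution functions of densities bounded above and away from zero.

**Twisting.** Fix a block $B$ and a continuous function $\theta$ of $x_P$ and, if $H\neq\emptyset$, of $x_h$. Substitute $z-\theta$ for $z$ in the joint density $\nu_B\prod_{j\in H}f_j$, and in each $f_j$ with $j\in B\setminus H$. Then refactor that joint density by the chain rule, in the order $z,s,\dots,h$.

By the definition of a hub, the result $\Phi_\theta\beta$ is again a block form. Twisting preserves (2) and has inverse $\Phi_{-\theta}$. By dominated convergence, it also preserves tameness and tame convergence.

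**Lemma B.2.** *If $\beta$ is tame and the models $\Psi\beta$ and $\Psi\Phi_\theta\beta$ disagree on a query, then so do two informative models with the same observational law.*

*Proof.* Let $\mathbb P\subseteq\mathbb M^2$ be the closure of the pairs $(\Psi\beta',\Psi\Phi_\theta\beta')$ with $\beta'$ tame. It is Polish. By (2) and continuity, the two members of each pair in $\mathbb P$ have the same observational density.

Fix a set $O=O(a,\phi,k)$ and a tame $\beta'$. Lemma B.1 gives models $M_L\in O$ tending tamely to $\Psi\beta'$. Write $M_L=\Psi\beta_L$, where $\beta_L$ has the block priors of $\beta'$. Then $\beta_L\to\beta'$ tamely, so the corresponding pairs converge.

Hence $(O\times\mathbb M)\cap\mathbb P$ is open and dense in $\mathbb P$. Using $\Phi_{-\theta}$, the same holds for $\mathbb M\times O$. By Baire's theorem, pairs of universal models are dense in $\mathbb P$.

Finally, both queries are weakly continuous on $\mathbb M$. For interventions this is Scheffé's lemma. For counterfactuals, the posterior densities converge uniformly, and the conditional distribution and quantile functions converge along convergent arguments. So universal pairs close enough to the given pair also disagree. ∎

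### B.4 Necessity in Theorem 2

By Lemma B.2, it suffices to give a tame block form and a twist that changes the query. Put $\gamma=\frac12\tanh$ and $\kappa=\int\rho\gamma^2>0$, and note that $\int\rho\gamma=0$.

All block priors will be uniform, and every intervention value will be $1$. Each mechanism has the form
$$f_j=\rho(x_j)\big(1+\gamma(x_j)\,c_j\big),$$
with $c_j=0$ unless specified. To *link* an edge $p\to j$ means to set $c_j=\gamma(x_p)$, so that $\mathbb E[\gamma(X_j)\mid x_p]=\kappa\gamma(x_p)$.

Let $t\to v$ be masked, with $t\in T$ and $v\in R$. In each case below, once $v$ is fixed, link the edges of a directed path in $R$ from $v$ to some $y\in Y$. Assembly and the chosen twist leave these links unchanged. It is then enough to change the interventional mean of $\gamma(X_v)$.

*Case 1: $t$ and $v$ lie in different blocks.* Set $c_t=c_v=\cos z$. For the block of $v$, assembly uses $\tau(z)=z+\gamma(x_t)\sin z$. The mean is
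$$\kappa\int\cos\big(z+\gamma(1)\sin z\big)\,dz=-\kappa\int\sin z\,\sin\big(\gamma(1)\sin z\big)\,dz<0 .$$
Twisting that block by $\theta=\pi$ reverses the sign.

In the remaining cases, $t$ lies in the head of the block containing $v$. We twist this block by $\theta=\pi1\{x_h>2\}$, which multiplies $\cos z$ by $\epsilon(x_h)=\cos\theta\in\{\pm1\}$. By dominated convergence, the means computed below are limits of those for continuous approximations of $\theta$, so a continuous twist also works. Put
$$\bar\epsilon=\int\rho\epsilon>0,\qquad \eta=\int\rho\gamma\epsilon<0 .$$

*Case 2: no vertex of $H$ after $t$ lies in $R$.* Then $v\notin H$, so $h$ is a parent of $v$. As $h\notin R$, we have $h\in T$.

Set $c_h=c_v=\cos z$. Before twisting, the mean is zero. Afterwards the block prior is $1+\eta\cos z$, and $c_v=\epsilon(x_h)\cos z$. The mean becomes $\kappa\eta/2\ne0$.

*Case 3: some vertex of $H$ after $t$ lies in $R$.* Replace $v$ by the last such vertex, so that the linked path contains no other vertex of $H$. Set $c_t=\cos z$, and if $h\ne v$, link $v\to h$. Before twisting, the mean is zero.

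Let $k(x_v)=\mathbb E[\epsilon(X_h)\mid x_v]$. This equals $\epsilon(x_v)$ if $h=v$, and $\bar\epsilon+\eta\gamma(x_v)$ otherwise. In both cases $\int\rho k=\bar\epsilon$ and $\int\rho\gamma k\neq0$.

After twisting, $(x_t,x_v,z)$ has density
$$\rho(x_t)\rho(x_v)\big(1+\gamma(x_t)k(x_v)\cos z\big).$$
The prior is still uniform, and the interventional mean is
$$\gamma(1)\Big(\int\rho\gamma k\Big)\int\frac{\cos z}{1+\gamma(1)\bar\epsilon\cos z}\,dz .$$
Pairing $z$ with $z+\pi$ shows that the last integral is negative. So the mean is nonzero. ∎

### B.5 Necessity in Theorem 6

Keep the conventions of B.4, and let $B$ be the last block. Suppose that $E\cap C\ne\emptyset$ and that $T\cup E$ meets $P\cup H$.

If a linked edge $p\to j$ has factual values $x_p=x_j=0$, the recovered noise of $j$ is $1/2$. The counterfactual of $j$ is then a conditional median, which has the same sign as the counterfactual of $p$. Linked paths therefore transmit signs, including zero.

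*Case 1: $E\cap B=\emptyset$.* Choose $v\in E\cap C$, and a directed path from $T$ through $v$ to some $y\in Y$ whose vertices after the first lie in $E$. This path avoids $B$. Link all its edges except the edge $p\to v$, and set
$$c_v=\gamma(x_p)\cos z,\qquad c_m=\cos z .$$

Take the factual point with $x_m=1$ and all other coordinates zero. At this point every assembly map is the identity. The counterfactual of $y$ has the sign of $\cos z$, and the posterior density is $1+\gamma(1)\cos z$.

Twisting $B$ by $\pi$ changes the posterior to $1-\gamma(1)\cos z$ and leaves the path unchanged. The probability that the counterfactual is positive therefore changes.

*Case 2: there are $v\in E\cap B$ and $p\in P\cap(T\cup E)$.* Choose such a path through the edge $p\to v$, link its other edges, and set $c_v=\cos z$. Take the factual point $x=0$. The counterfactual of $p$ is a constant $p^*>0$, and the counterfactual of $y$ is zero.

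Twist $B$ by a function $\theta(x_p)$ with $\theta(0)=0$ and $\theta(p^*)=\pi$. The coefficient $c_v$ is now $\cos z$ in the factual world and $-\cos z$ in the counterfactual world. The counterfactuals of $v$ and $y$ are then nonzero whenever $\cos z\neq0$, which holds almost surely.

*Case 3: there is $v\in E\cap B$, and $P\cap(T\cup E)=\emptyset$.* Let $t$ be the first vertex of $H$ in $T\cup E$. It has no parent in $T\cup E$, so $t\in T$.

If $v\in H$, then $t\to v$ is masked. If $v\notin H$, then $h\in T\cup R$, so one of $h\to v$ and $t\to h$ is a masked edge from $T$ to $R$.

By Theorem 2, two informative models with the same observational law disagree on the interventional query. That query is the average of the counterfactual query over the observational law. The two models therefore disagree on the counterfactual at some factual point. ∎
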